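# Corrected to Collapse: A Risk Minimization Perspective on Class2Simi

Claude

*Autonomous unpublished manuscript*

## Abstract

Class2Simi turns noisy class labels into noisy similarity labels and corrects the pairwise loss with a $2\times2$ similarity transition matrix. This raises a question: how much noise among $c$ classes can two numbers correct? We show that, even with the exact matrix and unlimited data, the worst-case answer is $c^{-1/2+o(1)}$. If the noise rate is $o(c^{-1/2})$, the accuracy of every risk minimizer tends to one. At a rate larger by only a polylogarithmic factor, there is class-dependent noise under which the accuracy of every minimizer tends to *zero*, under any renaming of the classes. Exact recovery is lost earlier, at rate $\Theta(1/c)$. The correction itself causes the failure. Without it, the same loss recovers every class whenever each class has noise rate below $(3-\sqrt3)/4\approx0.317$, and this guarantee cannot be extended to $1/3$.

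## 1 Introduction

A standard treatment of label noise is to pass the prediction through a transition matrix before computing the loss. For pointwise losses, this *Forward* correction is consistent when the matrix is known and invertible (Patrini et al., 2017).

Class2Simi (Wu et al., 2021) moves the correction to pairs. A pair is labeled by whether its two noisy labels agree, and its clean similarity is modeled by the inner product of two softmax outputs. The $c\times c$ class transition matrix is replaced by a $2\times2$ similarity transition matrix. The reported experiments show improved accuracy and little sensitivity to errors in that matrix.

However, the small matrix averages over all pairs of classes, while some pairs are confused more often than others. In this paper we ask what the averaging costs: given the exact similarity transition matrix, which classifier minimizes the Class2Simi risk?

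One might expect a bias comparable to the noise rate. We find instead that a vanishing amount of noise can destroy almost all classes. Our contributions are the following.

- We bound the error of every minimizer by $8c$ times the similarity noise rate, and show that exact recovery has threshold $\Theta(1/c)$.
- We construct noise of rate $c^{-1/2}\operatorname{polylog}c$ under which every minimizer has accuracy $o(1)$. The exponent $1/2$ is optimal.
- We prove that the uncorrected loss has noise tolerance between $0.3169$ and $1/3$ for every $c\ge3$.

Section 2 gives the setting and earlier work. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Problem Setup and Related Work

Let the clean label $Y$ be uniform on $\{1,\dots,c\}$ and determined by the instance $X$. The noisy label satisfies $\Pr(\bar Y=j\mid Y=i,X)=T_{ij}$. The overall and the largest class noise rates are
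$$\rho=1-\tfrac1c\operatorname{tr}T,\qquad \rho_{\max}=\max_i(1-T_{ii}).$$

For two independent examples, let $H=\mathbf 1[Y=Y']$ and $\bar H=\mathbf 1[\bar Y=\bar Y']$. With $G=TT^\top$, we have $\Pr(\bar H=1\mid Y=i,Y'=j)=G_{ij}$. The similarity transition matrix $T_s$ is determined by
$$a=T_{s,11}=\frac1c\sum_iG_{ii},\qquad b=T_{s,01}=\frac1{c(c-1)}\sum_{i\ne j}G_{ij}.$$
We assume that the rows of $T$ are not all equal, so that $a>b$. The similarity noise rate $\rho_s=\Pr(\bar H\ne H)$ satisfies $c\rho_s=1-a+(c-1)b$.

The *Class2Simi risk* of a measurable map $f$ into the probability simplex of $\mathbb R^c$ is the expected binary cross-entropy between $\bar H$ and
$$b+(a-b)f(X)^\top f(X').$$
The *uncorrected risk* uses $(1,0)$ in place of $(a,b)$. The prediction is $\arg\max_l f_l(X)$, with ties going to the smallest index. Pairs cannot name classes, so $\operatorname{err}(f)$ denotes the clean error under the best permutation of the outputs. Accuracy means $1-\operatorname{err}(f)$.

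Earlier guarantees for pairwise learning fall into two groups. The first concerns identification. The uncorrected loss is due to Hsu et al. (2019), and Bao et al. (2022) relate pairwise and pointwise errors for two classes. Wu et al. (2020) correct the pairwise loss with the full matrix $T$. Nguyen et al. (2023) prove identifiability for sufficiently scattered posteriors, and handle confusion with a learned $c\times c$ matrix and volume maximization. These multi-class models are correctly specified, whereas the $2\times2$ model generally is not.

The second group concerns robustness. Dan et al. (2021) treat noisy pairs with two classes, and Cui et al. (2025) give a condition for noise tolerance of contrastive losses. For pointwise Forward correction, Feng et al. (2026) study a failure that occurs with the true matrix. That failure comes from memorizing a finite sample, while ours occurs at the population optimum. To our knowledge, the minimizers of the Class2Simi risk under general class-dependent noise have not been analyzed.

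Our collapse is reminiscent of the resolution limit of modularity, where a global baseline merges communities (Fortunato & Barthélemy, 2007). The proof uses a classical device from completely positive programming: a certificate that is a positive semidefinite matrix plus a nonnegative one (Berman & Shaked-Monderer, 2003).

## 3 Similarity correction meets many classes

### 3.1 Reduction to a matrix problem

Let $D(g\|q)$ be the Kullback–Leibler divergence between Bernoulli distributions. For a row-stochastic $c\times c$ matrix $F$ with rows $F_i$, put
$$L(F)=\sum_{i,j}D\big(G_{ij}\,\big\|\,b+(a-b)F_i^\top F_j\big).$$

**Lemma 1.** *The Class2Simi risk has minimizers. They are exactly the maps with $f(X)=F_Y$ almost surely, where $F$ minimizes $L$. The same holds for the uncorrected risk, with $(a,b)=(1,0)$.*

Appendix A contains the proof. The accuracy of such a map is the number of distinct predictions among the rows of $F$, divided by $c$.

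**Remark 1.** Equation (1) of Wu et al. (2021) obtains the noisy similarity posterior from the clean one through $T_s$. In our setting, it holds exactly when all diagonal entries of $G$ equal $a$ and all other entries equal $b$. This is true for symmetric noise. In general, the similarity noise depends on the pair of classes.

### 3.2 Learning at small noise rates

**Theorem 1.** *Every minimizer of the Class2Simi risk satisfies*
$$\operatorname{err}(f)\le 8c\rho_s\le 32\rho+8c\rho^2 .$$
*In particular, $\operatorname{err}(f)=0$ if $\rho\le1/(33c)$.*

Appendix B contains the proof.

Thus $\rho_s$ should be compared with $1/c$, the fraction of similar pairs. If $T$ is doubly stochastic, then $c\rho_s=2(1-a)\le4\rho$ and the bound is free of $c$. The danger comes from noise that makes a few labels popular. Two such labels already break consistency.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $C/c\le r\le1/4$. Suppose that classes 1 and 2 are noise-free, and that every other class flips to each of them with probability $r/2$ and otherwise keeps its label. Then every minimizer of the Class2Simi risk gives classes 1 and 2 the same prediction.*

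Appendix C contains the proof. Note that the two merged classes never share a noisy label.

### 3.3 Collapse above the threshold

Our main result shows that the term $c\rho^2$ marks the true threshold, up to logarithms.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $c\ge C$ and $c^{-1/100}\le\delta\le1/4$, there is a transition matrix with*
$$\rho_{\max}\le C\,\delta^{-5}\,\frac{(\log c)^{14}}{\sqrt c}$$
*for which every minimizer of the Class2Simi risk has accuracy at most $C\delta$.*

Appendix D contains the proof. Let $\mathcal E(c,r)$ be the largest error of a minimizer over all $T$ with $\rho_{\max}\le r$. Theorem 1, together with Theorem 3 at $\delta=1/\log c$, gives
$$\lim_{c\to\infty}\mathcal E(c,c^{-\gamma})=\begin{cases}1,&0<\gamma<1/2,\\0,&\gamma>1/2.\end{cases}$$

The mechanism is as follows. The corrected prediction never falls below $b$. For two classes with $G_{ij}$ well below $b$, any inner product is therefore a pure cost.

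Now suppose that a family of such classes must match prescribed patterns of weak similarity to a second family. The matrix $T$ does this with a few widely shared coordinates. It is cheaper to use one coordinate per pattern, and then all classes with the same pattern share their largest coordinate. Pairs from a single class resist this, but they carry only a $1/c$ fraction of the weight. Our construction makes almost every class play both roles, which leaves it almost no probability mass for a coordinate of its own.

**Remark 2.** The proof applies to every $F$ with $L(F)\le\min L+c$. Hence the collapse does not depend on zero outputs or on tie-breaking.

### 3.4 Learning without the correction

**Theorem 4.** *If $\rho_{\max}<(3-\sqrt3)/4$, every minimizer of the uncorrected risk has zero error. For every $c\ge3$, there is a $T$ with $\rho_{\max}=1/3$ for which some minimizer has positive error.*

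Appendix E contains the proof.

Theorem 4 needs no scattering assumption. The factorization $FF^\top=TT^\top$ may have a continuum of solutions, and all of them induce the clean partition. For large $c$, the theorem covers the matrices of Theorem 3. On those matrices, inserting the exact $T_s$ lowers the accuracy from $1$ to $O(\delta)$.

## 4 Conclusion

Forward correction with the similarity transition matrix tolerates worst-case noise of rate $c^{-1/2+o(1)}$, while the same loss without correction tolerates a constant rate. The results concern global minimizers, and do not describe early-stopped training or the Reweight variant. Theorem 3 is asymptotic, and its unoptimized logarithmic factor makes it informative only for very large $c$. The right power of the logarithm and the exact constant in Theorem 4 remain open.

## References

- Bao, H., Shimada, T., Xu, L., Sato, I., and Sugiyama, M. Pairwise supervision can provably elicit a decision boundary. *AISTATS*, 2022.
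- Berman, A. and Shaked-Monderer, N. *Completely Positive Matrices*. World Scientific, 2003.
- Cui, J., Zhang, Y.-G., Liu, H., and Wang, Y. An inclusive theoretical framework of robust supervised contrastive loss against label noise. arXiv:2501.01130, 2025.
- Dan, S., Bao, H., and Sugiyama, M. Learning from noisy similar and dissimilar data. *ECML PKDD*, 2021.
- Feng, C., et al. Deconstructing the failure of ideal noise correction: A three-pillar diagnosis. arXiv:2603.12997, 2026.
- Fortunato, S. and Barthélemy, M. Resolution limit in community detection. *PNAS*, 2007.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Hsu, Y.-C., Lv, Z., Schlosser, J., Odom, P., and Kira, Z. Multi-class classification without multi-class labels. *ICLR*, 2019.
- Nguyen, T., Ibrahim, S., and Fu, X. Deep clustering with incomplete noisy pairwise annotations: A geometric regularization approach. *ICML*, 2023.
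- Patrini, G., Rozza, A., Menon, A. K., Nock, R., and Qu, L. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.
- Wu, S., et al. Multi-class classification from noisy-similarity-labeled data. arXiv:2002.06508, 2020.
- Wu, S., et al. Class2Simi: A noise reduction perspective on learning with noisy labels. *ICML*, 2021.

## Appendix A. Proof of Lemma 1

Throughout the appendices, $\lambda=a-b$ and $\|\cdot\|$ is the Euclidean norm. Other new notation is local to each appendix. We use these standard facts, where $\operatorname{Ent}$ is the binary entropy:
$$\partial_qD(g\|q)=\frac{q-g}{q(1-q)},\qquad \partial_q^2D(g\|q)\ge1,\tag{1}$$
$$(\sqrt g-\sqrt q)^2+(\sqrt{1-g}-\sqrt{1-q})^2\le D(g\|q)\le\frac{(g-q)^2}{q(1-q)},\tag{2}$$
$$(1-g)q-\operatorname{Ent}(g)\le D(g\|q)\le g\log\frac1q+\log\frac1{1-q}.\tag{3}$$

Up to an additive constant, $c^2$ times the risk equals
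$$\sum_{i,j}\mathbb E\big[D(G_{ij}\|b+\lambda f(X)^\top f(X'))\mid Y=i,Y'=j\big].$$
Put $F_i=\mathbb E[f(X)\mid Y=i]$. By independence and Jensen's inequality, the sum is at least $L(F)$. The function $L$ is lower semicontinuous on a compact set and is finite at $T$, so it attains a finite minimum.

By strict convexity, equality in Jensen's inequality forces $f(X)^\top f(X')$ to have zero variance given $Y=Y'=i$. This variance is $\|\Sigma_i\|_{\rm Fro}^2+2F_i^\top\Sigma_iF_i$, where $\Sigma_i$ is the conditional covariance of $f(X)$. Hence $\Sigma_i=0$ for a minimizer. ∎

## Appendix B. Proof of Theorem 1

Put $s=c\rho_s$. For the first inequality we may assume $s\le1/8$. Then $a$, $1-b$ and $\lambda$ are all at least $7/8$.

At $F=T$, the prediction $q=aG_{ij}+b(1-G_{ij})$ satisfies $q\ge aG_{ij}$ and $1-q\ge(1-b)(1-G_{ij})$. Therefore
$$\frac{L(T)}c\le\big(a+(c-1)b\big)\log\frac1a+\big(1-a+(c-1)(1-b)\big)\log\frac1{1-b}\le\frac87s,$$
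using $u\log(1/u)\le1-u$ and $\log(8/7)\le1/7$.

Let $F$ be a minimizer, $K=FF^\top$ and $q_{ij}=b+\lambda K_{ij}$. By (2), we have $q\le2g+2D(g\|q)$ and $1-q\le2(1-g)+2D(g\|q)$. Thus
$$\lambda\sum_{i,j}|K_{ij}-I_{ij}|=\sum_{i\ne j}(q_{ij}-b)+\sum_i(a-q_{ii})\le cs+2L(F)\le\frac{23}7cs.$$
It follows that $\sum_{i,j}|K_{ij}-I_{ij}|\le4cs$.

If $i\neq j$ have the same prediction, then $K_{ij}\ge(\max_lF_{il})(\max_lF_{jl})\ge K_{ii}K_{jj}$. Hence
$$1\le K_{ij}+(1-K_{ii})+(1-K_{jj}).$$
Join the classes with each given prediction by a path. The paths have $c\operatorname{err}(f)$ edges in total, and each class lies on at most two edges. Summing over the edges gives $c\operatorname{err}(f)\le8cs$.

For the second inequality, $G_{ii}\ge2T_{ii}-1$ gives $1-a\le2\rho$. With $u_l=\sum_{i\ne l}T_{il}$, we also have
$$c(c-1)b\le\sum_l(2u_l+u_l^2)\le2c\rho+c^2\rho^2.$$
So $s\le4\rho+c\rho^2$. Finally, the error is a multiple of $1/c$, and the bound is below $1/c$ when $c\rho\le1/33$. ∎

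## Appendix C. Proof of Theorem 2

Put $n=c-2$ and $\Lambda=nr$, and let $\Lambda$ be large. All implied constants are absolute. For $h\le2$ and distinct $i,j\ge3$, we have $G_{hi}=r/2$ and $G_{ij}=r^2/2$. Direct calculation gives
$$0\le b-r^2/2\le2r/n,\qquad |a-G_{ii}|\le4r/n,\qquad 1-a\ge r,\qquad\lambda\ge1/2.$$
In particular, $b\le0.6r^2\le0.15r$.

Let $F$ be a minimizer. Let $y^2$ and $z$ be the means of $F_i^\top F_j$ and $F_h^\top F_i$ over the indices above, with $y\ge0$. By convexity, $L(F)\ge\Phi(y)+\Psi(z)$, where
$$\Phi(y)=n(n-1)D(r^2/2\|b+\lambda y^2),\qquad \Psi(z)=4nD(r/2\|b+\lambda z).$$
For $0<t\le r/10$, formula (1) gives
$$-\Psi'\ge\frac{nr}{2(r^2+t)}\quad\text{on }[0,t].\tag{4}$$

Compare $F$ with the matrix whose rows are $e_1$, $0.9e_1+0.1e_2$, and $te_1+(1-t)e_i$ for $i\ge3$. Its four loss terms within $\{1,2\}$ are $O(1)$. By (2), its other diagonal terms total $O(1+nt^2/r)$. Hence
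$$\Phi(y)+\Psi(z)\le\Phi(t)+\Psi(0.9t)+O(1+nt^2/r).\tag{5}$$

First take $t=t_0:=r/\sqrt\Lambda$, so that $nt_0^2/r=1$. By (2), $\Phi(t_0)=O(1)$. Since $D(g\|q)\le g\log(g/q)$ for $q\le g$, we have $\Psi(0.9t_0)=O(\Lambda\log\Lambda)$. Then (2) and (5) give
$$\tfrac14\Lambda^2\big(\sqrt{1+y^2/r^2}-1\big)^2\le\Phi(y)=O(\Lambda\log\Lambda).$$
So $y/r\to0$ uniformly as $\Lambda\to\infty$. From now on take $t=\max(y,t_0)$. Then $t/r\to0$, $\Phi(t)-\Phi(y)=O(1)$ and $nt^2/r\ge1$.

Suppose that classes 1 and 2 have different predictions, and let $p,p'$ be their largest entries. Then
$$F_1^\top F_2\le\min\{p,\ p',\ p(1-p')+p'(1-p)\}\le\tfrac12.$$
So the probability vector $(F_1+F_2)/2$ has norm at most $\sqrt3/2$. The sums $S_l=\sum_{i\ge3}F_{il}$ satisfy
$$\sum_l(S_l-1)_+^2\le\sum_l\Big(S_l^2-\sum_{i\ge3}F_{il}^2\Big)\le n^2y^2.$$
By Cauchy–Schwarz, $nz\le1+\frac{\sqrt3}2ny$. Since $nt\ge\sqrt\Lambda$, this gives $z\le0.88t$.

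Now (4) and (5) imply $nrt/(r^2+t)=O(nt^2/r)$, that is, $1=O(t+t^2/r^2)$. This is false for large $\Lambda$. ∎

## Appendix D. Proof of Theorem 3

All asymptotics are for $c\to\infty$, uniformly in $\delta$.

### D.1 Parameters

Let $k$ be the largest power of two not exceeding $c\delta^8/(\log c)^{27}$, and let $m=6\log_2k$. Let $N$ be the largest integer for which
$$n=2mN,\qquad M=(2N+1)k$$
satisfy $Mn\le(1-\delta)c$. Then
$$m=\Theta(\log c),\quad k\ge c^{0.9},\quad N=\Theta(m^{13}\delta^{-4})\le c^{0.05},\quad c-Mn=(1+o(1))\delta c.$$

We need a set $\mathcal C\subset\{\pm1\}^m$ of $k$ words with two properties:

- any two coordinates of a uniformly random word are independent uniform signs;
- $x^\top x'\le m/2$ for distinct words.

The usual random linear code works. Sample $m$ nonzero linear functionals $\phi_t$ on $\mathbb F_2^{\log_2k}$ without replacement, and take the words $((-1)^{\phi_t(z)})_t$. The first property is automatic. Hoeffding's inequality holds without replacement (Hoeffding, 1963), and gives $\Pr(\sum_t(-1)^{\phi_t(z)}>m/2)\le e^{-m/8}$ for each $z\ne0$. Since $ke^{-m/8}<1$, some choice has the second property.

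Put $\varepsilon=1/(100m)$ and define $\theta,v,\kappa>0$ by
$$v=\frac{2\theta}{\varepsilon k},\qquad \kappa=\frac{kv^2}4,\qquad \theta+\frac\theta\varepsilon+\sqrt\kappa=1.\tag{6}$$
Thus $\theta\sim\varepsilon$ and $\kappa\sim1/k$. Set $b=\theta v=2\varepsilon\kappa$. We will arrange that this number equals $T_{s,01}$.

Let $w=1/(1-b-\theta^2)\sim1$ and $\Gamma(q,p)=q-wpq(1-q)$. By (1), $\partial_qD(g\|q)=wp$ when $g=\Gamma(q,p)$. Define positive numbers $\sigma_0,\dots,\sigma_3$ by
$$\begin{aligned}\sigma_0^2&=\Gamma(b+\kappa,0),&\sigma_0^2+\sigma_1^2&=\Gamma(b+\kappa,-m\varepsilon^2),\\ \sigma_0^2+\sigma_1^2+\sigma_2^2&=\Gamma(b+3\kappa,m\varepsilon^2),&\sigma_2\sigma_3&=\Gamma(2b,-\varepsilon).\end{aligned}$$
Then $\sigma_2^2\sim2\kappa$, $m\sigma_3^2\sim b/25$, and $\sigma_0+\sigma_1+\sigma_2+m\sigma_3=\Theta(k^{-1/2})$.

### D.2 The transition matrix

Consider the tournament on $\mathbb Z_{2N+1}$ with an arc from a *tail* $g$ to a *head* $h$ when $h-g\in\{1,\dots,N\}$. Distinct arcs share at most one vertex. We use three kinds of classes.

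- **Hubs** are noise-free. They are named $[g]$, $[g,t]$, $[g,t,s]$ and $[*]$, where $g$ is a vertex, $1\le t\le m$ and $s=\pm1$. There are $O(n)$ of them.
- **Main classes** are the $Mn$ tuples $(g,x,h,t,s)$, where $(g,h)$ is an arc and $x\in\mathcal C$. Such a class flips to $[h]$, $[h,t]$ and $[h,t,s]$ with probabilities $\sigma_0,\sigma_1,\sigma_2$. It also flips to each $[g,u,x_u]$, $1\le u\le m$, with probability $\sigma_3$.
- **Ballast classes** are the remaining $(1+o(1))\delta c$ classes. They flip to $[*]$ with probability $\tau$.

A *block* consists of the $n$ main classes with a given $(g,x)$. There are $M$ blocks.

A main class shares a vertex with $O(nk)$ others, and each such pair has $G_{ij}=O(\kappa)$. So at $\tau=0$ we have $\sum_{i\ne j}G_{ij}=O(cn)$, which is negligible compared with $c(c-1)b=\Theta(cN^2)$. By continuity, some $\tau\sim\sqrt b/\delta$ gives $T_{s,01}=b$. Fix this $\tau$, and note that $\tau^2>b$.

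Now $\rho_{\max}=O(\delta^{-1}k^{-1/2})$, as the theorem requires. Moreover, $1-\lambda=O(\rho_{\max})$ and $1-a=\Omega(k^{-1/2})$. Every predicted noisy similarity lies in $[b,a]$, so by (3) every term of $L$ is $O(m)$.

### D.3 A competitor and its certificate

Define $F^*$ as follows. The row of the main class $(g,x,h,t,s)$ has

- $\theta$ in a column named $(g,x)$;
- $v$ in each of the $k/2$ columns $(h,x')$ with $x'_t=s$;
- $\sqrt\kappa$ in a column named $(h,t)$.

This row sums to one by (6). Each ballast row has $\sqrt{\tau^2-b}$ in one common column and the rest of its mass in a private column. Each hub has all its mass in a private column. Fewer than $c$ columns are used. Put $K^*=F^*F^{*\top}$.

To the main class $i=(g,x,h,t,s)$, assign a vector $p_i$ with one component in $\mathbb R^m$ for each vertex. Component $g$ is $x/\sqrt m$, component $h$ is $-\varepsilon\sqrt m\,se_t$, and the others vanish. Let $P_{ij}=p_i^\top p_j$.

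Every column $l$ satisfies $\sum_{i\text{ main}}F^*_{il}p_i=0$. Indeed, for the column $(g,x)$, component $g$ of the sum is
$$n\theta x/\sqrt m-Nkv\varepsilon\sqrt m\,x=0.$$
All other components, and the sums for the columns $(h,t)$, vanish on summing over $s$ or over $\mathcal C$. Thus $\langle P,K^*\rangle=0$, where the inner product runs over pairs of main classes.

Call a pair of main classes *regular* if their arcs differ. Up to symmetry, the regular pairs $(g,x,h,t,s)$, $(g',x',h',t',s')$ are as follows.

| Relation | $K^*_{ij}$ | $P_{ij}$ | $G_{ij}$ |
|---|---|---|---|
| disjoint arcs | $0$ | $0$ | $0$ |
| $g=h'$, $x_{t'}\ne s'$ | $0$ | $\varepsilon$ | $0$ |
| $g=h'$, $x_{t'}=s'$ | $b$ | $-\varepsilon$ | $\sigma_2\sigma_3$ |
| $h=h'$, $t\ne t'$ | $\kappa$ | $0$ | $\sigma_0^2$ |
| $h=h'$, $t=t'$, $s\ne s'$ | $\kappa$ | $-m\varepsilon^2$ | $\sigma_0^2+\sigma_1^2$ |
| $h=h'$, $t=t'$, $s=s'$ | $3\kappa$ | $m\varepsilon^2$ | $\sigma_0^2+\sigma_1^2+\sigma_2^2$ |
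| $g=g'$, $x\ne x'$ | $0$ | $\le1/2$ | $\le b/10$ |
| $g=g'$, $x=x'$ | $\theta^2$ | $1$ | $\le b/10$ |

For distinct classes on the same arc, each quantity is the sum of an $h=h'$ entry and a $g=g'$ entry.

### D.4 Consequences of optimality

Let $F$ satisfy $L(F)\le\min L+c$. Put $U=\sqrt\lambda F$, $K=UU^\top$ and $d_{ij}(u)=D(G_{ij}\|b+u)$.

Call a pair *exceptional* if it is diagonal, contains a hub, or consists of main classes on the same arc. These pairs contribute $O(cm^2)$ to $L(F^*)$, by (3) and the following counts.

- There are $O(cm)$ pairs that are diagonal or have the same arc and word. Each costs $O(m)$.
- There are $O(cmk)$ other same-arc pairs. Each costs $O(m\kappa)$.
- The off-diagonal pairs containing a hub cost $O(cm\rho_{\max}+cnb)=O(c)$ in total.

On every other pair, $d_{ij}(\lambda K^*_{ij})\le d_{ij}(K^*_{ij})+G_{ij}\log(1/\lambda)$. The extra terms total $O(cN^2\rho_{\max})=O(c)$. On non-exceptional pairs containing a ballast class, $K^*_{ij}$ minimizes $d_{ij}$ over nonnegative arguments. Since all $d_{ij}\ge0$, the inequality $L(F)\le L(F^*)+c$ yields
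$$\sum_{\rm regular}\big[d_{ij}(K_{ij})-d_{ij}(K^*_{ij})\big]+\sum_{\text{same arc}}d_{ij}(K_{ij})\le O(cm^2).\tag{7}$$

Let $E_{ij}$ be the summand in (7) minus $wP_{ij}(K_{ij}-K^*_{ij})$. The left side of (7) equals $w\langle P,K\rangle+\sum E_{ij}$. We bound $E_{ij}$ case by case.

- In table rows 1–2, $d'_{ij}(0)\ge wP_{ij}$. In rows 3–6, $d'_{ij}(K^*_{ij})=wP_{ij}$ by the choice of the $\sigma$'s. Convexity gives $E_{ij}\ge0$.
- In row 7, $d'_{ij}(0)\ge0.9$ and $wP_{ij}\le0.6$. So $E_{ij}\ge K_{ij}/4$.
- In row 8, $|d'_{ij}(\theta^2)-w|=O(b/\theta^2)\le1/n$. By (1), $E_{ij}\ge\frac12(K_{ij}-\theta^2)^2-1/n$.
- For the same arc and different words, $wP_{ij}\le0.6$ and $G_{ij},K^*_{ij}=O(\kappa)$. By (3), $E_{ij}\ge K_{ij}/4-O(m\kappa)$.
- For the same arc and word, $d_{ij}\ge0$ gives $E_{ij}\ge\frac12(K_{ij}-\theta^2)^2-O(1)$.

The subtracted error terms total $O(cm^2)$. Also $\langle P,K\rangle\ge0$, since both matrices are positive semidefinite. Put
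$$\zeta=(m/N)^{1/4}=\Theta(\delta/m^3),$$
so that $cm^2=\Theta(\zeta^4Mn^2)$. We obtain
$$\langle P,K\rangle+\sum_{\text{same block}}(K_{ij}-\theta^2)^2+\sum_{g=g',\,x\ne x'}K_{ij}=O(\zeta^4Mn^2).\tag{8}$$

We also need a bound on the total similarity. On regular pairs, the definition of $D$ gives
$$d_{ij}(K_{ij})-d_{ij}(K^*_{ij})\ge K_{ij}/2-G_{ij}\log(1/b)-2K^*_{ij}.$$
Over these pairs, each row of $G$ and of $K^*$ sums to $O(n)$. Use (7) for the regular pairs, and (8) together with $K_{ij}\le1$ for the same-arc pairs. This gives
$$\sum_{i,j\text{ main}}K_{ij}=O(mMn^2).\tag{9}$$

### D.5 Almost all mass lies in few columns

From here on, $U$ is restricted to its main rows, each of which has sum at most one. For a vertex $g$ and a column $l$, put
$$\alpha_{gl}=\frac1n\sum_{{\rm tail}(i)=g}U_{il},\qquad\beta_{gl}=\frac1n\sum_{{\rm head}(i)=g}U_{il}.$$
Let $\mathcal A=\{(g,l):\alpha_{gl}\ge\zeta^2\}$. Since $\sum\alpha_{gl}\le M$, we have $|\mathcal A|\le M/\zeta^2$.

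Split the entries as $U=U^{(1)}+U^{(2)}+U^{(3)}$, where

- $U^{(1)}$ keeps the entries with $({\rm head}(i),l)\in\mathcal A$;
- $U^{(2)}$ keeps the remaining entries with $({\rm tail}(i),l)\in\mathcal A$;
- $U^{(3)}$ keeps the rest.

Let $\mu_1,\mu_2,\mu_3$ be their average row sums. Then
$$\mu_1=\frac1M\sum_{\mathcal A}\beta_{gl},\qquad\mu_2\le\frac1M\sum_{\mathcal A}\alpha_{gl},\qquad\mu_1+\mu_2+\mu_3\le1.$$
A bar with subscript $B$ will denote the mean row over a block $B$.

**Claim 1:** $\mu_2\ge\theta-O(\zeta)$.

The number $\|\bar U_B\|^2$ is the mean of $K$ on $B\times B$, and $(\|\bar U_B\|-\theta)^4\le(\|\bar U_B\|^2-\theta^2)^2$. By (8) and Jensen's inequality, the average of $\|\bar U_B\|$ over blocks is at least $\theta-O(\zeta)$.

The entries of $\bar U^{(3)}_B$ are below $\zeta^2$ and sum to at most one. So $\|\bar U^{(3)}_B\|\le\zeta$.

Next, put $S_l=\sum_g\alpha_{gl}=\sum_B\bar U_{B,l}$. At most $S_l/\zeta^2$ vertices $h$ have $(h,l)\in\mathcal A$, and each is the head of at most a $1/N$ fraction of a block. Hence $\bar U^{(1)}_{B,l}\le S_l/(\zeta^2N)$. By (9), $\sum_lS_l^2=O(mM)$, so
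$$\sum_B\|\bar U^{(1)}_B\|^2\le\frac{\sum_lS_l^2}{\zeta^2N}=O(\zeta^2M).$$
The claim follows by averaging $\|\bar U_B\|\le\|\bar U^{(1)}_B\|+\|\bar U^{(2)}_B\|_1+\|\bar U^{(3)}_B\|$ over blocks.

**Claim 2:** $\varepsilon\mu_1\ge\mu_2-O(\zeta)$.

For each $(g,l)$, choose a word $x$ maximizing $\bar U_{(g,x),l}$, and put $r_{gl}=\alpha_{gl}-\bar U_{(g,x),l}$. By maximality,
$$r_{gl}^2\le\sum_{x'\ne x''}\bar U_{(g,x'),l}\,\bar U_{(g,x''),l}.$$
Let $\eta_{gl}$ be component $g$ of $\frac1n\sum_iU_{il}p_i$, so that $\sum\|\eta_{gl}\|^2=\langle P,K\rangle/n^2$. By (8),
$$\sum_{g,l}\big(r_{gl}^2+\|\eta_{gl}\|^2\big)=O(\zeta^4M).$$
Taking the inner product of $\eta_{gl}$ with the unit vector $x/\sqrt m$ gives
$$\varepsilon\beta_{gl}\ge\alpha_{gl}-2r_{gl}-\|\eta_{gl}\|.$$
Sum this over $\mathcal A$. By Cauchy–Schwarz, the last two terms total $O(\sqrt{|\mathcal A|\zeta^4M})=O(\zeta M)$. This proves the claim.

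The two claims and (6) give
$$\mu_3\le1-\theta-\theta/\varepsilon+O(\zeta/\varepsilon)=\sqrt\kappa+O(m\zeta)=O(m\zeta).$$

### D.6 Counting predictions

Every class belongs to at least one of four groups.

1. Hubs and ballast classes. There are $O(\delta c)$ of them.
2. Main classes whose largest entry in $U$ is below $\theta^2/2$. They have $K_{ij}<\theta^2/2$ for all $j$. By (8), there are $O(c\zeta^4/\theta^4)=O(\delta c)$ of them.
3. Other main classes whose predicted column occurs in no member of $\mathcal A$. Each has an entry of at least $\theta^2/2$ in $U^{(3)}$. There are at most $2c\mu_3/\theta^2=O(cm^3\zeta)=O(\delta c)$ of them.
4. Main classes whose predicted column occurs in $\mathcal A$. Together they use at most $M/\zeta^2\le c/(n\zeta^2)\le\zeta^2c$ predictions.

So there are $O(\delta c)$ distinct predictions, and the accuracy is $O(\delta)$. ∎

## Appendix E. Proof of Theorem 4

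Without correction, $L(T)=0$. The minimizers are therefore the row-stochastic solutions of $FF^\top=G$.

Put $x_0=2-\sqrt3$, $x_1=\sqrt3\,x_0$ and $y_0=\sqrt3-1$. These satisfy
$$y_0=x_0+x_1=1-x_0,\qquad y_0^2=2x_0,\qquad1+x_0^2=4x_0.$$
The hypothesis says that $T_{ii}>1/(2y_0)$ for every $i$.

Fix a class $i$. Let $t=T_{ii}$, $p=\max_lF_{il}$ and $y=p/t$. Let $x$ be the tangent of the angle between the row $T_i$ and $e_i$. Then $G_{ii}=t^2(1+x^2)$ and $0\le x\le(1-t)/t<x_1$. We claim that
$$y>\pi(x):=\max\{x+x_1,\ (x+x_0)/y_0\}.\tag{10}$$
The first branch is the larger one for $x\le x_0$, and the second for $x\ge x_0$.

If $x\le x_0$, then $p\ge G_{ii}$ gives
$$y>\frac{1+x^2}{2y_0}=y_0-\frac{x_0^2-x^2}{2y_0}\ge y_0-(x_0-x)=\pi(x).$$

If $x>x_0$, then $p\ge G_{ii}>1/2$ and $G_{ii}\le p^2+(1-p)^2$. With $u=1/t$, this gives
$$2y\ge u+\sqrt{2(1+x^2)-u^2}.$$
The right side decreases strictly in $u$ for $u^2\ge1+x^2$, a condition that holds because $G_{ii}\le1$. Since $u<2y_0$, we get $y>y_0+\sqrt{(x^2-x_0^2)/2}$. This function is concave on $[x_0,x_1]$ and agrees with $\pi$ at both ends, so it is at least $\pi(x)$. This proves (10).

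Now take distinct classes $i,j$ with parameters $x\le x'$. If $x$ and $x'$ lie on the same side of $x_0$, then
$$\pi(x)\pi(x')\ge\frac{(x+x_0)(x'+x_0)}{2x_0}=x+x'+\frac{(x-x_0)(x'-x_0)}{2x_0}\ge x+x'.$$
If $x<x_0<x'$, then $\pi(x')\le1$ gives
$$\pi(x)\pi(x')=x'+x_0-(x_0-x)\pi(x')\ge x+x'.$$
In both cases, $pp'>tt'(x+x')$.

On the other hand, the angle between $T_i$ and $T_j$ is at least a right angle minus $\arctan x+\arctan x'$. Hence
$$G_{ij}\le\|T_i\|\|T_j\|\sin(\arctan x+\arctan x')=tt'(x+x')<pp'.$$
A common prediction would give $G_{ij}\ge pp'$. So all predictions are distinct.

For the last assertion, take
$$T=\frac13\begin{pmatrix}2&1&0\\1&2&0\\0&1&2\end{pmatrix}\oplus I_{c-3},\qquad F=\frac13\begin{pmatrix}0&1&2\\1&0&2\\2&1&0\end{pmatrix}\oplus I_{c-3}.$$
Then $\rho_{\max}=1/3$ and $FF^\top=TT^\top$, while the first two rows of $F$ have the same prediction. ∎
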